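# A Cryptographic Separation Between Chain of Thought and Latent Thought: Mode Collapse in Every Decoding Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought (CoT) can make random choices before it begins its answer, whereas deterministic latent thought samples only the answer tokens. We show that this difference can force mode collapse. Assuming collision-resistant hashing, for every δ > 0 we construct random graphs with at most $n^{1+\delta}$ vertices and $2^n$ three-colorings. CoT samples these colorings uniformly. The correct outputs of every polynomial-size latent thought model are confined, up to negligible probability, to $2^{n^\delta}$ of them. This holds for every adaptive decoding order. It also holds for masked diffusion with independent parallel updates and no scratch space or remasking. Retaining $k$ hidden random bits raises the bound by a factor of only $2^k$.

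Assuming extremely lossy functions, we obtain matching bounds on a second task. Left-to-right latent thought reaches polynomially many solutions, adaptive order reaches $n^{\Theta(\log n)}$, and CoT reaches all $2^n$. Finally, assuming one-way functions, an adaptive-order model with secret weights and expected polynomial running time can imitate any polynomial CoT against efficient observers of its responses.

## 1 Introduction

Chain of thought lets a Transformer reason by emitting intermediate tokens. Latent thought, as in Coconut (Hao et al., 2025) and looped Transformers (Dehghani et al., 2019), moves this reasoning into hidden states. With polynomial resources, the two perform the same deterministic computations. Any advantage of CoT in this regime must come from sampling.

Xu and Sato (2025) proved such an advantage for approximate counting and sampling, assuming $\mathsf{FPTAS}\subsetneq\mathsf{FPRAS}$ for self-reducible relations. This assumption conflicts with the standard derandomization hypothesis. If $\mathsf E$ requires exponential-size circuits, one can run an FPRAS on every output of the Impagliazzo–Wigderson (1997) generator and take the median, which gives an FPTAS.

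Their experiments point to a different advantage. When asked for graph colorings, their looped model favored a subset of the solutions, while CoT covered them more evenly. They also proposed extending the comparison to diffusion language models, which can choose the order in which they write. This leads to two questions:

> *Can latent thought produce as many different correct answers as CoT?*
>
> *If not, can a better decoding order make up the difference?*

### 1.1 Our Contributions

Under cryptographic assumptions, we answer both questions negatively. The bounds allow arbitrary weights and any polynomial width, precision and number of iterations. All assumptions concern security against non-uniform circuits.

**Latent thought can be forced to collapse in every order.** From collision-resistant hashing, we construct graphs whose $2^n$ colorings CoT samples uniformly. A model that retains $k$ hidden bits and revises $b$ tokens is confined to $2^{k+(b+1)n^\delta}$ colorings, however it chooses its order (Theorem 3.4). Without revision, each bit of diversity beyond $n^\delta$ therefore costs one retained random bit, and no polynomial amount of latent computation replaces it.

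**Decoding order provides a short hidden scratchpad.** Unconditionally, a model can hide $O(\log^2 n)$ random bits in its choice of positions (Theorem 4.2). Assuming extremely lossy functions, this is optimal, and left-to-right latent thought can be confined to polynomially many solutions (Theorem 4.3). An efficient observer can detect the latter collapse. Adaptive order suffices to conceal collapse, given one-way functions, secret weights and expected polynomial time (Theorem 4.4).

## 2 Background

### 2.1 Models of Computation

Fix a finite alphabet $\Sigma$. Logarithms have base two.

**Definition 2.1 (Task).** A *task* has a polynomial-time sampler that draws a prompt $x$ from $1^n$. Each prompt specifies a response length $m$, with $n\le m\le\mathrm{poly}(n)$, and a solution set $R(x)\subseteq\Sigma^m$. Membership in $R(x)$ is decidable in polynomial time.

For every polynomial-time probabilistic Turing machine, there is a log-precision CoT with polynomially many steps and the same output distribution (Nowak et al., 2024; see Xu and Sato, 2025, Appendix C). We therefore describe CoT constructions as randomized algorithms. Our lower bounds use the following model.

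**Definition 2.2 (Generator).** Let $k,b\le\mathrm{poly}(n)$. A *$(k,b)$-generator* is a polynomial-size randomized circuit that is called repeatedly. A call receives the prompt, the ordered list of earlier writes, a $k$-bit memory that is initially zero, and fresh coins. It either halts or returns a new memory and one *write*, consisting of a position and a token.

At most $b$ writes go to positions that were written before. The response consists of the last token written at each position, and is invalid if a position is empty. The generator is *left-to-right* if $b=0$ and its $i$-th write goes to position $i$.

Hidden states that are determined by the prompt and earlier writes cost no memory, since they can be recomputed. Noise that is discarded after a call is also free.

**Proposition 2.3.** *Up to exponentially small total variation error, the following models with polynomial resources are generators.*

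1. *Coconut and looped Transformers, with deterministic hidden updates and sampled outputs, are left-to-right $(0,0)$-generators.*
2. *If they may also sample $j$ reasoning tokens from a vocabulary $\mathcal V$, then $k=j\log|\mathcal V|+O(1)$ suffices.*
3. *Masked diffusion on the response positions, with independent updates in each round and at most $b$ remaskings in total, is an $(O((b+1)\log n),b)$-generator. If each round instead changes at most $w\ge1$ positions by an arbitrary efficient joint rule, then $k=O((b+w)\log n)$ suffices.*

Formal definitions and the proof are in Appendix A.

### 2.2 Related Work

| Paper | Source of hardness | What is ruled out | Order |
|---|---|---|---|
| Lin et al. (2021) | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ | Matching a target | Left-to-right |
| Xu and Sato (2025) | $\mathsf{FPTAS}\subsetneq\mathsf{FPRAS}$ | Matching a target | Left-to-right |
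| Arnon et al. (2026) | Pseudoentropy gaps | Matching a target | Left-to-right, insertion |
| Haitner et al. (2009), hash example | Collision resistance | Any diverse valid output | Fixed |
| **This paper** | Collision resistance | Any diverse valid output | Adaptive, with bounded revision |

**Limits of sequential generation.** Lin et al. (2021) separate autoregressive models from latent-variable models. Arnon et al. (2026) characterize left-to-right sampling through next-block pseudoentropy and introduce an analogous gap for insertion-based generation. A model that cannot match a target distribution may still produce almost as many valid answers. We rule out that possibility.

The closest precursor is the *inaccessible entropy* of Haitner, Reingold, Vadhan and Wee (2009). They observe that an efficient process writing a hash $h(r)$ and then $r$ has essentially no freedom left after the hash. The left-to-right $2^{n^\delta}$ bound, and the rewinding argument in Lemma 3.3, come from this observation. Their example is easy for a model that chooses its order, because it can write $r$ first.

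**Decoding order and diversity.** Kim et al. (2025) show that adaptive order lets masked diffusion avoid hard subproblems. Svete and Sabharwal (2025) relate diffusion with scratch space to padded looped Transformers. Nagarajan et al. (2025) find experimentally that supplying a random seed before generation can elicit diverse outputs. Our results give tasks on which no efficient ordering rule avoids the difficulty, and on which a model that never revises needs such a seed.

## 3 Latent Thought Can Collapse in Every Order

We first reduce mode collapse to a property of the solution set. We then construct graphs with this property.

### 3.1 Problem Setting

**Definition 3.1 (Confinement).** A generator is *confined to $K(n)$ solutions* if, for every constant $c$ and all large $n$, there are sets $Y_x$ of size at most $K(n)$ such that

$$\Pr_{x,y}\big[y\in R(x)\setminus Y_x\big]\le n^{-c}.$$

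Here $x$ is a random prompt and $y$ is the response. Constants hidden by $O(\cdot)$ in $K$ may depend on $c$ and on the generator's size bound.

The generator may produce invalid responses. Drawing polynomially many responses and filtering them with a verifier does not escape confinement.

**Definition 3.2 (Binding).** Let $\tau(n)\ge\log n$. A task is *$\tau$-binding* if there is a polynomially bounded $L(n)$ with the following property. For every $c$ there is a constant $C$ such that, for all large $n$, no circuit of size $n^c$, given a random prompt, finds with probability at least $n^{-c}$ a list of $L$ distinct solutions that all agree on some set of at least $C\tau$ positions.

### 3.2 Binding Forces Collapse

**Lemma 3.3.** *On a $\tau$-binding task, every $(k,b)$-generator is confined to $2^{k+O((b+1)\tau\log n)}$ solutions. Every left-to-right generator is confined to $2^{k+O(\tau)}$ solutions.*

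*Proof sketch.* Stop the generator after its first few writes, when it has few possible states. If a typical state had many likely valid completions, restarting from it would produce many solutions that share those writes. ∎

### 3.3 Separation for Graph Colorings

We fix the colors of one triangle, which removes the symmetry of renaming colors. The prompt contains the graph and the public data used to build it. Every model receives the same prompt.

**Theorem 3.4.** *Assume that collision-resistant hash functions exist, and let $\delta>0$. There is a task whose solutions are the proper three-colorings of a graph, such that for all large $n$:*

1. *The graph has at most $n^{1+\delta}$ vertices and exactly $2^n$ colorings.*
2. *CoT samples the colorings uniformly in polynomially many steps. For every $k\le n$, a left-to-right $(k,0)$-generator samples uniformly from $2^k$ of them.*
3. *Every $(k,b)$-generator is confined to $2^{k+(b+1)n^\delta}$ colorings.*

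*Proof sketch.* A coloring encodes a string $r$ and the computation of its digest $a=h(r)$. An ordinary reduction from circuits fails, because the model can color the input vertices first. Vertices of constant color are also dangerous, because the order in which they are written can encode $r$.

We arrange that, apart from a few exceptional vertices, every color at every vertex rules out a constant fraction of the digests. Each gate is computed twice. The digest chooses which copy does the real computation and supplies dummy values to the other. Any sufficiently large partial coloring then leaves only polynomially many digests, so finding more completions than that yields a collision. ∎

**Remark.** Full proofs are in Appendix B. A generator whose average total variation distance from uniform is at most $1/2$ must have

$$k+(b+1)n^\delta\ge n-2.$$

It thus needs nearly linear hidden randomness or nearly linear revision. Some hardness assumption is necessary. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, circuits can approximate the number of extensions of any prefix, and latent thought samples every task almost uniformly (Stockmeyer, 1983; Jerrum et al., 1986).

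## 4 Decoding Order Provides a Short Hidden Scratchpad

Theorem 3.4 does not distinguish left-to-right decoding from adaptive order. A stronger assumption determines how much the choice of order is worth.

### 4.1 Preliminaries

**Definition 4.1 (Extremely lossy function; Zhandry, 2016).** An *ELF* is a polynomial-time sampler of circuits $h:\{0,1\}^n\to\{0,1\}^{\ell(n)}$ with two modes. Except with negligible probability, $h$ is injective in the first mode. In the second mode, which takes a parameter $P$, it has at most $P$ values.

For every $c$ there is $d\ge1$ such that, for large $n$, circuits of size $n^c$ distinguish the first mode from the second with $P=n^d$ with advantage less than $n^{-c}$.

Zhandry constructs ELFs from the exponential hardness of the decisional Diffie–Hellman problem, a plausible assumption for elliptic curves.

We call a generator *canvas-only* if it uses only the prompt, the current partial response and fresh coins. It does not see the order of earlier writes.

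### 4.2 Separation in the Number of Solutions

**Theorem 4.2.** *Let $Y(x,\sigma)\in\Sigma^m$ be computed by polynomial-size circuits, where $n\le m\le\mathrm{poly}(n)$ and $|\sigma|=O(\log^2 n)$. If expected polynomial time is allowed, a canvas-only $(0,0)$-generator samples $Y(x,\sigma)$ for uniform $\sigma$ exactly. Polynomial size suffices for any inverse-polynomial total variation error.*

*Proof sketch.* Choosing a position records $\Theta(\log n)$ bits of the seed, while writing a token there imposes only $O(1)$ bits of constraint. Rejection sampling can afford $O(\log n)$ such constraints. The model then moves the seed into a pattern of empty positions whose tokens can be recovered without it. ∎

**Theorem 4.3.** *Assume that ELFs exist, and let $\delta>0$. There is a binary task with $2^n$ solutions, of length at most $(1+\delta)n$ for large $n$, such that:*

1. *CoT samples all solutions uniformly.*
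2. *Every $(k,0)$-generator is confined to $2^k n^{O(\log n)}$ solutions.*
3. *Every left-to-right $(k,0)$-generator is confined to $2^k n^{O(1)}$ solutions.*

*Both bounds are tight. For every $c$, generators of the two types come within total variation distance $n^{-c}$ of uniform distributions on at least $\min\{2^n,2^kn^{c\log n}\}$ and $\min\{2^n,2^kn^c\}$ solutions, respectively.*

*Proof sketch.* We hide check bits at positions determined by the digest. In the lossy mode, any $O(\log n)$ positions leave few digests, so the task is $\log n$-binding. Theorem 4.2 and enumeration give the matching constructions. ∎

### 4.3 Separation in Imitation

A *keyed* generator has a random key, drawn once and stored in its weights. It *imitates* a CoT if no polynomial-size observer distinguishes the two with non-negligible advantage. The observer chooses prompts adaptively and sees only completed responses. In this subsection, generators may run in expected polynomial time for each key and prompt.

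**Theorem 4.4.**

1. *If one-way functions exist, every polynomial CoT with response length at least $n$ is imitated by a keyed canvas-only $(0,0)$-generator.*
2. *If ELFs exist, no keyed left-to-right $(0,0)$-generator imitates the CoT of Theorem 4.3.*

*Proof sketch.* A seed of $\log^2 n$ bits almost never repeats, and a pseudorandom function expands it into the coins of the CoT. A left-to-right model instead reveals itself through errors or repetitions. ∎

**Remark.** Full proofs are in Appendix C. Under ELFs, the sampling power of left-to-right latent thought, adaptive-order decoding and CoT forms a strict hierarchy.

## 5 Conclusion

Under collision resistance, sampled reasoning provides diversity that polynomial latent computation cannot replace in any decoding order. Adding noise to a latent model helps only to the extent that the noise is retained. Masked diffusion can avoid the bound through scratch space, extensive remasking or large jointly sampled updates.

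Our graphs are designed to be hard and lie outside the rapid-mixing regime of Xu and Sato's experiment. The results therefore show that collapse can be unavoidable, but do not explain that particular experiment. It remains open whether one-way functions suffice for Theorem 3.4, and whether its graphs can have bounded degree.

## A Formal Definitions

### A.1 Reasoning Models

All networks have polynomial size and precision and run for polynomially many steps. Their computations therefore have polynomial-size circuits. Each token distribution can be sampled from polynomially many fair coins with exponentially small error.

A latent thought model alternates deterministic hidden updates with sampled output tokens. A hybrid may also sample reasoning tokens. The type of each step is determined by the preceding steps.

A masked diffusion model starts with $m$ masked positions. Its update rule depends on the prompt, the current partial response and the round number. An update fills a masked position, remasks a filled one, or leaves it unchanged.

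*Proof of Proposition 2.3.* For (1), each call replays the model on the prompt and earlier outputs, then samples the next token. For (2), store the sampled reasoning tokens as well. There are fewer than $2|\mathcal V|^j$ strings of length at most $j$.

For (3), scan the positions within each round, ending a call whenever a token is written. Store the round number, the scan position and the number of writes preceding the round. For each remasking, store its round and the write it cancels. These $O((b+1)\log n)$ bits and the write list determine the partial response at the start of the round. By independence, the remaining updates can be drawn with fresh coins.

For a joint rule, draw the whole round at once and store its pending changes in $O(w\log n)$ further bits. Each overwrite requires its own remasking, so there are at most $b$ overwrites. ∎

### A.2 Collision Resistance

A collision-resistant hash family is an efficiently samplable family of circuits from $2\ell$ bits to $\ell$ bits. Given a sampled member, no polynomial-size circuit finds two inputs with the same image, except with negligible probability.

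Iterating such a function gives a collision-resistant $h:\{0,1\}^n\to\{0,1\}^\ell$ for any $n\le\mathrm{poly}(\ell)$ (Merkle, 1989; Damgård, 1989). Its circuit size is at most $n\ell^{c_0}$, where $c_0$ depends only on the original family.

## B Deferred Proofs for Section 3

### B.1 Proof of Lemma 3.3

Fix a generator and $\varepsilon=n^{-c}$. Let $K=(b+1)L$ and $\theta=\varepsilon/(4K)$.

**The attack.** Given $t$, run the generator until it makes $(b+1)t$ writes or halts. Let $\omega$ be its state, consisting of the write list, the memory and a halting flag. Divide the writes into consecutive groups of $t$.

Complete the run independently $\lceil8K/\varepsilon\rceil$ times from $\omega$. For each full group, collect the distinct valid responses from runs in which none of its writes was overwritten. If some group has $L$ such responses, output them. They agree on $t$ distinct positions.

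The attack has size at most $n^{c'}$ for some $c'\ge c+1$ that does not depend on $t$. Take the constant $C$ that Definition 3.2 provides for $c'$, and set $t=\lceil C\tau\rceil$.

**The confining sets.** Call a response *heavy* for $(x,\omega)$ if its conditional probability is at least $\theta$, and *light* otherwise. Let $Y_x$ contain all responses that are heavy for some $\omega$. Counting states gives

$$|Y_x|\le\theta^{-1}\,2^{k+1}(m|\Sigma|+1)^{(b+1)t}.$$

For a left-to-right generator, the last factor can be replaced by $(|\Sigma|+1)^t$. Since $\theta^{-1}$ is polynomial and $\tau\ge\log n$, these are the claimed bounds.

**The contradiction.** Suppose that $\Pr[y\in R(x)\setminus Y_x]>\varepsilon$. With probability at least $\varepsilon/2$ over $(x,\omega)$, light valid responses have total conditional probability at least $\varepsilon/2$. Fix such a pair. The generator has not halted, since its response would then be heavy.

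While fewer than $K$ light valid responses have been found, their total probability is below $K\theta=\varepsilon/4$. Each completion therefore gives a new one with probability at least $\varepsilon/4$. By Markov's inequality, the attack finds $K$ of them with probability at least $1/2$.

Each overwrite cancels one earlier write, so every run leaves one of the $b+1$ groups intact. Some group thus collects $L$ solutions. The attack succeeds with probability at least $\varepsilon/4\ge n^{-c'}$, contradicting binding.

The constants and the threshold on $n$ depend only on the task, $c$ and the polynomial bounds on the generator. ∎

### B.2 Coloring Gadgets

The *palette* is a triangle with fixed colors $0,1,2$. A *Boolean vertex* is one adjacent to palette vertex $2$. Gadgets with unique extensions are known (Barbanchon, 2004), and we include a construction for completeness.

**Lemma B.1.** *For every Boolean function $\phi$ of constantly many variables, there is a constant-size gadget with Boolean inputs and a new Boolean output vertex. Every input assignment extends uniquely to a proper coloring, and its output is the value of $\phi$.*

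*An inequality $x\le y$ between Boolean vertices can be imposed using constantly many new vertices, each with a color determined by $x$ alone or by $y$ alone.*

*Proof.* Write $[x;\alpha,\beta]$ for a vertex forced to have color $\alpha$ when $x=0$ and color $\beta$ when $x=1$.

Form a triangle from $x$, a vertex adjacent to palette vertex $1$, and a vertex adjacent to palette vertex $0$. Its vertices are $[x;0,1]$, $[x;2,0]$ and $[x;1,2]$. A vertex adjacent to $[x;\alpha,\beta]$ and to the remaining palette color is $[x;\beta,\alpha]$. Hence all six ordered pairs of distinct colors are available. In particular, $[x;1,0]$ computes NOT.

For AND, introduce a Boolean vertex $o$ and a vertex $z$ adjacent to

$$[x;1,0],\quad[x;2,0],\quad[y;2,1],\quad[o;2,0],\quad[o;2,1].$$

If $x=0$, the only extension has $(z,o)=(0,0)$. For $(x,y)=(1,0)$ it has $(z,o)=(1,0)$, and for $(x,y)=(1,1)$ it has $(z,o)=(2,1)$. Composing AND and NOT gives every $\phi$.

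Finally, an edge between $[x;0,2]$ and $[y;2,1]$ forbids exactly the assignment $x=1$, $y=0$. ∎

### B.3 Proof of Theorem 3.4

Let $\ell=\lceil n^\gamma\rceil$, where $\gamma>0$ is chosen at the end. Sample a hash function $h:\{0,1\}^n\to\{0,1\}^\ell$.

Number the nodes of its circuit $1,\dots,N$ in topological order, with the inputs first and $N=O(n\ell^{c_0})$. We may assume that every gate has two distinct parents and every node has at most four children. To arrange this, first reduce the fan-out to two with copy gates. Then give any gate with too few parents ignored arguments from among the two nodes preceding it.

Draw independent uniform affine bijections $\pi_1,\dots,\pi_N$ of $\mathbb F_2^\ell$, and let $\pi_0$ be the identity. This takes polynomial time with negligible sampling error. The prompt contains $h$, these maps and the following graph.

**Control part.** Create Boolean vertices for $a\in\{0,1\}^\ell$. For each $g$, compute $\pi_g(a)$ from $\pi_{g-1}(a)$ using $O(\ell^2)$ XOR, NOT and copy gadgets. Their arrangement depends only on $\rho_g=\pi_g\circ\pi_{g-1}^{-1}$.

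The first five bits of $\pi_g(a)$ are the *controls* of node $g$. They consist of a selector $s_g$ and four dummy bits $d_g^{ij}$, for $i,j\in\{0,1\}$.

**Data part.** Each node $g$ has Boolean vertices $v_g^0$ and $v_g^1$. Copy $e$ is *live* if $s_g=e$.

For an input node and each $e$, compute the two outer expressions below by gadgets, and impose

$$\big([s_g\ne e]\wedge d_g^{00}\big)\ \le\ v_g^e\ \le\ \big([s_g=e]\vee d_g^{00}\big).\tag{1}$$

The live copy is then free, and the other copy equals $d_g^{00}$.

For a gate $g$ with function $\phi$ and parents $p,q$, use a separate gadget for each of the values

$$u_g^{e,ij}=\begin{cases}\phi(v_p^i,v_q^j)&\text{if }s_g=e,\\ d_g^{ij}&\text{otherwise,}\end{cases}\tag{2}$$

$$v_g^e=u_g^{e,\,s_ps_q}.\tag{3}$$

Gadget (2) has inputs $s_g,d_g^{ij},v_p^i,v_q^j$. Gadget (3) has inputs $s_p,s_q$ and the four values $u_g^{e,ij}$.

**Output checks.** If node $g$ is the $j$-th output of $h$, compute $[v_g^{s_g}=a_j]$ with a gadget. Join its output to palette vertex $0$, which forces the equality.

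**The colorings.** Let $r\in\{0,1\}^n$ be the values of the live input copies. Before the equalities are forced, every pair $(a,r)$ extends to exactly one coloring. By induction using (2) and (3), the live copies evaluate $h$ on $r$. The checks therefore retain exactly the pairs with $a=h(r)$.

This gives a bijection between strings $r$ and colorings that is efficient in both directions. Drawing $r$ uniformly proves the first claim of part 2. Storing $k$ uniform bits and padding them with zeros proves the second.

**Forcing the inputs of a gadget.** Setting $s_g=1-e$ and all four dummies of $g$ to $\beta$ forces $v_g^e=\beta$, whatever the value of $r$. It follows that every input assignment of a data gadget can be forced by setting controls alone:

- In (1), each vertex is determined either by the controls of $g$ or by $v_g^e$.
- In (2), set $s_g$ and $d_g^{ij}$ directly. Force $v_p^i$ and $v_q^j$ through the controls of the distinct nodes $p$ and $q$.
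- In (3), set $s_p$ and $s_q$ directly. Set $s_g=1-e$ and choose the four dummies of $g$.

**Removing constant vertices.** Identify a data vertex with the palette vertex of its color if that color is a constant function of its gadget's inputs. Do the same for a control vertex whose color is a constant function of $a\in\mathbb F_2^\ell$. The latter condition can be checked efficiently, since the color depends on at most two affine forms. These identifications preserve the bijection above.

For each remaining vertex of the two parts, and each color $\alpha$, we now have:

- **(D)** Color $\alpha$ at a data vertex of $g$ rules out some setting of the controls of $g$ and its parents. Indeed, some input assignment gives the vertex another color, and that assignment can be forced.
- **(C)** Color $\alpha$ at a control vertex of $g$ rules out a set of values of $\pi_{g-1}(a)$ of density at least $1/4$. Indeed, some attainable value of its two affine forms gives another color. The set can be chosen as a function of $\rho_g$.

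Let *block $g$* consist of the remaining vertices created for $g$ in the two parts. Each block has at most $W=O(\ell^2)$ vertices. Number its data vertices first, independently of the maps. Then number its control vertices in an order determined by $\rho_g$.

Call the palette, the vertices for $a$, the output checks and block $1$ *exceptional*. There are $O(\ell^2)$ exceptional vertices.

**One colored vertex.** For $g\ge2$, let $D_g$ consist of $g-1$, $g$ and the parents of $g$. Let $X(g,\nu,\alpha)$ be the set of digests not ruled out, according to (D) or (C), by color $\alpha$ at the $\nu$-th vertex of block $g$. Let it be empty if that vertex does not exist. With $h$ fixed, this set depends only on the maps indexed by $D_g$.

For any fixed affinely independent digests $a^1,\dots,a^J$ with $J\le\ell-6$, we claim that

$$\Pr\big[a^1,\dots,a^J\in X(g,\nu,\alpha)\big]\le(1-2^{-18})^J.\tag{4}$$

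Reveal their images under a uniform affine bijection one at a time. Each image is uniform outside the affine span of the earlier ones, and this span has at most $2^J$ points. The image therefore lands in any fixed set of density at least $2^{-5}$ with conditional probability at least $2^{-5}-2^{J-\ell}\ge2^{-6}$.

In case (D), a digest is ruled out when its images under at most three independent maps land in fixed sets of density $2^{-5}$. This has conditional probability at least $2^{-18}$. In case (C), first condition on $\rho_g$. The excluded set is then fixed, and $\pi_{g-1}$ is still uniform because $g\ge2$. This proves (4).

**Many colored vertices.** Set

$$J=2^{20}\lceil\log(3NW)\rceil,\qquad T=2^{20}\ell.$$

For large $n$ we have $J\le\ell-6$. Call the maps *bad* if some $J$ affinely independent digests all lie in $T$ sets $X(g,\nu,\alpha)$ whose index sets $D_g$ are pairwise disjoint. Disjointness makes the corresponding events in (4) independent. A union bound gives

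$$\Pr[\text{bad}]\le2^{\ell J}(3NW)^T\,2^{-2^{-18}JT}\le2^{-2^{-19}JT}\le2^{-\ell}.$$

Each index belongs to at most six sets $D_g$, so each $D_g$ meets at most twenty others. Among any $21T$ blocks, we can therefore choose $T$ with disjoint index sets. After allowing for exceptional vertices, there is $t=O(\ell^3)$ such that any $t$ vertices meet at least $21T$ blocks with $g\ge2$.

Suppose that the maps are not bad. The digests of any family of colorings agreeing on $t$ vertices then contain no $J$ affinely independent points. Hence they take fewer than $L:=2^J$ values, and $L$ is polynomial in $n$.

**Conclusion.** Any $L$ distinct colorings that agree on $t$ vertices thus include two with different strings $r$ and the same digest. A collision finder given $h$ can draw the maps and build the prompt itself. Since $n$ is polynomial in $\ell$, collision resistance implies that the task is $\ell^3$-binding.

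Choose $\gamma$ so that $\gamma(c_0+3)<\delta/2$. The graph has $O(n\ell^{c_0+2})\le n^{1+\delta}$ vertices, including its $2n$ input copies, which proves part 1. Since $\ell^3\log n=o(n^\delta)$, Lemma 3.3 proves part 3. ∎

## C Deferred Proofs for Section 4

### C.1 Proof of Theorem 4.2

Identify $\Sigma$ with $\mathbb Z_q$. Let

$$G=2^{\lfloor(\log m)/2\rfloor},\qquad t=\lceil|\sigma|/\log G\rceil=O(\log n).$$

Extend the seed with unused bits to length $\kappa=t\log G$, and view it as digits $\sigma_1,\dots,\sigma_t\in[G]$.

Reserve a region $A$ with $t$ groups of $G$ positions. Reserve a disjoint region $B$ with $\kappa$ cells of $q$ positions. Both fit for large $n$. Write $y=Y(x,\sigma)$.

**Choosing the seed.** Suppose that $j<t$ positions of $A$ are filled, one in each of its first $j$ groups. Their locations specify $\sigma_1,\dots,\sigma_j$. Draw the remaining digits uniformly until $Y(x,\sigma)$ agrees with the written tokens. Write its token at position $\sigma_{j+1}$ of group $j+1$, and discard the draw.

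This samples the exact conditional distribution of the next position and token under a uniform seed. By induction, after $t$ calls the locations specify a uniform $\sigma$, and the tokens agree with $Y(x,\sigma)$.

Given the first $j$ digits, let $P(z)$ be the probability that the written tokens are $z\in\Sigma^j$. The expected number of draws in the next call is

$$\sum_{z:P(z)>0}P(z)\cdot\frac1{P(z)}\le q^j\le\mathrm{poly}(n).$$

**Moving the seed.** Index the positions of each cell by $\mathbb Z_q$. Its *spare position* is the one whose index equals the sum of the tokens of $y$ in that cell. If only the spare position is empty, its token is its index minus the sum of the others. This is the modular-sum strategy from hat-guessing puzzles.

While exactly $t$ positions of $A$ are filled, read $\sigma$ from them. Fill $B$ from left to right according to $y$, skipping the spare position of cell $i$ exactly when bit $i$ of $\sigma$ is one. When nothing more is to be written in $B$, fill the first empty position of $A$.

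**Finishing.** Suppose that more than $t$ positions of $A$ are filled. If some position outside $B$ is empty, read $\sigma$ from the gaps in $B$ and fill the first such position. Otherwise, fill the first remaining spare position using its cell's sum.

The partial response determines which rule applies, and the final response is $y$. Truncating the computation and applying Markov's inequality gives the polynomial-size version. ∎

In the polynomial-size version, the distribution of the next write can also be computed deterministically. By Hoeffding's inequality and a union bound over all inputs, polynomially many hardwired coin strings approximate it to any inverse-polynomial error.

### C.2 Proof of Theorem 4.3

The encoding uses the single-defect code of Kuznetsov and Tsybakov (1974). Its analysis combines a random-coding argument for erasures (cf. Guruswami, 2003) with Zhandry's method of switching to a polynomial-size image.

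**The task.** Fix a power of two $w\ge2$ with $w/(w-1)<1+\delta$. Let

$$B=\lceil n/(w-1)\rceil,\qquad m=wB,\qquad L=8w\lceil\log(2m)\rceil.$$

The prompt contains an ELF $h$ in injective mode and an independently drawn, $L$-wise independent function

$$F:\{0,1\}^{\ell(n)}\to([w]\times\{0,1\})^B.$$

For $F$, truncate the values of a random polynomial of degree below $L$ over a sufficiently large binary field.

To encode $r\in\{0,1\}^n$, pad it with zeros and split it into $B$ blocks of $w-1$ bits. Append a zero to each block. Write $F(h(r))=((p_j,c_j))_{j\le B}$, and complement block $j$ if necessary so that its $p_j$-th bit equals $c_j$. The solutions are these encodings.

XORing each block with its last bit recovers $r$. Thus there are $2^n$ solutions, and membership is checked by decoding and re-encoding. CoT samples them uniformly by drawing $r$.

**Binding.** Suppose that a circuit of size $n^c$ finds $L$ distinct solutions agreeing on $t$ positions, with probability at least $n^{-c}$.

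Given $h$, a distinguisher draws $F$ and runs this circuit. It accepts if the outputs are $L$ solutions with distinct digests that agree on $t$ positions. Its size is at most $n^{c'}$ for some $c'\ge c+1$ independent of $t$. Let $P=n^d$ be the image bound that Definition 4.1 provides for $c'$, and set

$$T=8w\lceil\log P\rceil,\qquad t=wT=O(\log n).$$

In injective mode, distinct solutions have distinct digests. The distinguisher accepts with probability at least $n^{-c}$ minus a negligible term.

In lossy mode, fix $h$ with at most $P$ values. Any $t$ positions include $T$ in different blocks. A specified bit at a specified position rules out a digest if $F$ demands the opposite bit there, which has probability $1/(2w)$. These events are independent across $T$ blocks and $L$ distinct digests. Taking a union bound over digests, positions and bits, the acceptance probability is at most

$$P^L(2m)^T\Big(1-\frac1{2w}\Big)^{TL}\le2^{-TL/(4w)}=n^{-\Omega(\log n)}.$$

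This contradicts ELF security. The task is therefore $\log n$-binding, and Lemma 3.3 gives parts 2 and 3.

**Tightness.** Store $\min\{k,n\}$ uniform bits of $r$ in memory. Let up to $\kappa$ further bits vary, and set the rest to zero. For adaptive order, take $\kappa=\lceil c\log^2n\rceil$ and apply Theorem 4.2, treating the stored bits as part of the prompt.

For left-to-right order, take $\kappa=\lceil c\log n\rceil$. Each call enumerates the candidate encodings, chooses uniformly among those consistent with the prefix, and writes the next bit. Rounding these choices causes exponentially small error. ∎

### C.3 Proof of Theorem 4.4

**Part 1.** Up to exponentially small error, the response of the CoT is $S(x,r)$ for a polynomial-size circuit $S$ and uniform coins $r$. One-way functions give a pseudorandom function $f_K$ with output length $|r|$ (Håstad et al., 1999; Goldreich et al., 1986). Apply the exact version of Theorem 4.2 to

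$$Y(x,\sigma)=S\big(x,f_K(x,\sigma)\big),\qquad|\sigma|=\lceil\log^2n\rceil.$$

Each response is $Y(x,\sigma)$ for a fresh uniform $\sigma$. Replacing $f_K$ by a random function changes the observer's acceptance probability negligibly.

Among $Q$ queries, a seed repeats with probability at most $Q^2\,2^{-\log^2n}$, which is negligible for polynomial $Q$. In the absence of repeats, every response uses independent uniform coins, as the CoT does.

**Part 2.** Fix a keyed left-to-right generator, and truncate each run at $100$ times its expected time bound. This changes a response with probability at most $1/100$. For every key, the result is a generator with the same polynomial size bound.

Lemma 3.3 gives one polynomial $Q$ such that, for every key and all large $n$, there are sets $Y_x$ with

$$|Y_x|\le Q,\qquad\Pr[y\in R(x)\setminus Y_x]\le1/50$$

for the untruncated generator.

The observer draws a prompt from the task and requests $2Q$ responses. It accepts if they are all valid and distinct. The CoT passes except with negligible probability.

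For the generator to pass, at least $Q$ responses must lie in $R(x)\setminus Y_x$. Their expected number is at most $2Q/50$. By Markov's inequality, the generator passes with probability at most $1/25$. ∎
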